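\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\tr}{tr}

\title{On Convergence to Singularities of Rational Functions:\\
A Proof by Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A descent method applied to a rational function $f$ on $\R^n$ may produce
iterates that cluster at a point where $f$ has no continuous extension.
In 2018, McClatchey proved that such a point is the limit of the iterates if
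$f$ is bounded and the iterates avoid certain directions of approach. His proof
rests on the {\L}ojasiewicz gradient inequality for analytic functions. We give
a short proof that uses neither that inequality nor any semialgebraic geometry,
and that needs no condition on directions. By differentiating a determinant, we
show that the reciprocal of a nonzero rational function $h$ is a polynomial in
the coordinates, $h$, and $\nabla h/h$. Bounding this polynomial term by term
gives the gradient estimate on which convergence depends. The rates of
convergence follow, as does convergence in direction for low-rank tensor
approximation.
\end{abstract}

\section{Introduction}

The values of an objective function along a descent method are monotone, so
their convergence is seldom in doubt. Convergence of the iterates is harder to
obtain. Since the work of Absil, Mahony, and Andrews \cite{AMA}, the usual tool
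has been the following theorem \cite{Loj}. We recall it for comparison and will
not use it.

\begin{theorem}[{\L}ojasiewicz]\label{thm:classical}
If $f$ is real-analytic near $\bx^*\in\R^n$, then for some $c>0$ and
$\theta\in(0,1/2]$ the bound
$|f(\bx)-f(\bx^*)|^{1-\theta}\le c\|\nabla f(\bx)\|$ holds near $\bx^*$.
\end{theorem}

Absil et al.\ deduced that, for analytic $f$, a sequence $\{\bx_k\}$ with a
cluster point converges as soon as it satisfies two descent conditions for all
large $k$. These are
\begin{gather}
f(\bx_k)-f(\bx_{k+1})\ge\sigma\|\nabla f(\bx_k)\|\,\|\bx_{k+1}-\bx_k\|,
\tag{A1}\label{A1}\\
f(\bx_k)=f(\bx_{k+1})\implies\bx_k=\bx_{k+1},
\tag{A2}\label{A2}
\end{gather}
where $\sigma>0$ is fixed. Schneider and Uschmajew \cite{SU} obtained rates
when, in addition, for a fixed $\kappa>0$ and all large $k$,
\begin{equation}
\|\bx_{k+1}-\bx_k\|\ge\kappa\|\nabla f(\bx_k)\|.
\tag{A3}\label{A3}
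\end{equation}

Low-rank tensor approximation leads outside this setting. A best approximation
need not exist, and removing the scale from the problem leaves a bounded
rational objective that can be discontinuous at the points of interest. With
this motivation, McClatchey \cite[Theorems 15 and 16]{McC} extended both the
convergence theorem and the rates to bounded rational functions. He required a
further hypothesis, called (A4): the lowest-order Taylor form of the denominator
at the cluster point $\bx^*$ must not vanish at any limiting direction of
$\bx_k-\bx^*$. His proof expands $f$ along lines through $\bx^*$, controls the
radii of convergence, applies Theorem~\ref{thm:classical} to get an inequality
on cones, and then confines the sequence to finitely many cones.

The shortest other route known to us is to quote the gradient inequality of
Kurdyka and Parusi\'nski for subanalytic functions on bounded open sets
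\cite{KP,Kur}. That result contains Theorem~\ref{thm:level} below, so the
possibility of dropping (A4) is already implicit in it. It also contains the
whole difficulty. Its proofs use stratifications \cite{KP}, or curve selection
and the structure theory of definable sets \cite{Kur}, which for rational
functions starts from the Tarski--Seidenberg theorem. The standard proofs of
Theorem~\ref{thm:classical} likewise use subanalytic geometry \cite{BM,LZ} or
resolution of singularities \cite{Fee}. Nearest in spirit to our argument is
that of Lejeune-Jalabert and Teissier \cite[Compl\'ement 1]{LT}, who derive
Theorem~\ref{thm:classical} from their theory of integral closure of ideals.
We also obtain an inequality from an algebraic relation, but we get the relation
directly from the Cayley--Hamilton theorem.

As observed in \cite{McC}, a gradient inequality is needed only at the iterates.
The next two theorems make this precise.

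\begin{theorem}\label{thm:descent}
Let $f$ be differentiable on an open set $U\subset\R^n$. Let
$\{\bx_k\}\subset U$ satisfy \eqref{A1} and \eqref{A2}, have a cluster point
$\bx^*\in\R^n$, and have $f(\bx_k)\to L\in\R$. Suppose there are $\delta,c>0$
and $\theta\in(0,1/2]$ such that, for all large $k$,
\begin{equation}
\|\bx_k-\bx^*\|<\delta\implies
|f(\bx_k)-L|^{1-\theta}\le c\|\nabla f(\bx_k)\|.
\tag{\L$_*$}\label{L}
\end{equation}
Then $\bx_k\to\bx^*$.
\end{theorem}

\begin{theorem}\label{thm:rates}
If \eqref{A3} is added to the hypotheses of Theorem~\ref{thm:descent}, then
$\nabla f(\bx_k)\to\mathbf 0$ and
\begin{equation}\label{eq:rates}
\|\bx_k-\bx^*\|=
\begin{cases}
O(\rho^k)\text{ for some }\rho\in(0,1),&\theta=1/2,\\
O\bigl(k^{-\theta/(1-2\theta)}\bigr),&\theta<1/2.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:descent} and \ref{thm:rates}]
Discard finitely many terms so that the hypotheses hold for every $k$. By
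\eqref{A1}, $e_k=f(\bx_k)-L$ is nonincreasing, and it tends to $0$. If some
$e_k$ vanishes, the sequence is eventually constant by \eqref{A2}, and both
theorems are immediate. So let every $e_k$ be positive, and put
$M=c/(\sigma\theta)$. When $\|\bx_k-\bx^*\|<\delta$, conditions \eqref{A1} and
\eqref{L} and the concavity of $s^\theta$ give
\begin{equation}\label{eq:step}
\|\bx_{k+1}-\bx_k\|\le\frac c\sigma\,e_k^{\theta-1}(e_k-e_{k+1})
\le M(e_k^\theta-e_{k+1}^\theta).
\end{equation}
Hence $\min\{\|\bx_k-\bx^*\|,\delta\}+Me_k^\theta$ is nonincreasing: either
\eqref{eq:step} applies, or the first summand already has its largest possible
value. This quantity tends to $0$ along a subsequence, so it tends to $0$, and
$\bx_k\to\bx^*$.

Now assume \eqref{A3}, which gives $\nabla f(\bx_k)\to\mathbf 0$. For large $k$,
summing \eqref{eq:step} gives $\|\bx_k-\bx^*\|\le Me_k^\theta$, and
\[
e_k-e_{k+1}\ge\sigma\kappa\|\nabla f(\bx_k)\|^2\ge b\,e_k^{2-2\theta},
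\qquad b=\sigma\kappa/c^2.
\]
If $\theta=1/2$, then $0<e_{k+1}\le(1-b)e_k$. If $\beta=1-2\theta>0$, the
convexity of $s^{-\beta}$ gives
$e_{k+1}^{-\beta}-e_k^{-\beta}\ge\beta e_k^{-\beta-1}(e_k-e_{k+1})\ge\beta b$,
so $e_k=O(k^{-1/\beta})$. In both cases \eqref{eq:rates} follows.
\end{proof}

\begin{remark}
These are essentially Theorems 2 and 3 of \cite{McC}. Estimate \eqref{eq:step}
comes from \cite{AMA}, and the derivation of rates is standard; see
\cite{AB,FGP,SU}. Truncating the distance at $\delta$ merely replaces the usual
induction that keeps the iterates in a ball.
\end{remark}

What remains is to verify \eqref{L} for rational functions, and the contribution
of this paper is the way in which that is done.
\begin{itemize}
\item Section~\ref{sec:identity} proves that every nonzero rational function $h$
satisfies a polynomial identity $1/h=P(\bx,h,\nabla h/h)$.
\item Section~\ref{sec:inequality} reads a gradient inequality off this identity.
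\item Section~\ref{sec:main} concludes the proof of the main theorems of
\cite{McC}, without (A4).
\item Section~\ref{sec:examples}, which that proof does not need, treats an
example, the cone inequality of \cite{McC}, and tensor approximation.
\end{itemize}

\section{On the inequality (\ref{L})}

A rational function is a quotient $f=p/q$ of real polynomials in
$\bx=(x_1,\dots,x_n)$, with $q$ not the zero polynomial. Its domain is
$\{q\ne0\}$. We also regard $f$ as an element of the field
$K=\R(x_1,\dots,x_n)$, and write $\partial_i$ for $\partial/\partial x_i$.

Every neighborhood of a singularity may contain critical points on several
levels of $f$, so a gradient inequality can hold only on part of the
neighborhood. In \cite{McC} that part is selected by the direction of
$\bx-\bx^*$. We select it by the value of $f(\bx)$, as in \cite{Kur}. Since
$f(\bx_k)\to L$, the iterates meet this restriction automatically.

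Besides linear algebra and unique factorization of polynomials, we use two facts
from a first course in algebra \cite[Chapters VIII and III]{Lang}.
\begin{enumerate}
\item[(i)] \emph{Noether normalization.} A nonzero finitely generated commutative
$\R$-algebra contains algebraically independent elements $y_1,\dots,y_m$ such
that it is a finitely generated module over $\R[y_1,\dots,y_m]$.
Appendix~\ref{app:noether} recalls the one-paragraph proof.
\item[(ii)] If $F$ is a field, every finitely generated torsion-free
$F[t]$-module has a basis.
\end{enumerate}

\subsection{A polynomial identity holds for the reciprocal}\label{sec:identity}

A nonconstant polynomial $a(t)$ cannot have a polynomial as its logarithmic
derivative $a'/a$. We will apply this remark to the determinant of
multiplication by $h$. The following lemma computes the logarithmic derivative.
It is a matrix form of the classical rule that $d\log$ of a norm is the trace of
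$d\log$; for traces of differential forms in general, see \cite{Kunz}.

\begin{lemma}\label{lem:trace}
Let $F\supset\R$ be a field, and let $r\mapsto[r]$ be a unital $\R$-algebra
homomorphism from $K$ to the $d\times d$ matrices over $F(t)$. Let a prime denote
$d/dt$, applied entrywise. Then for every nonzero $h\in K$,
\[
\frac{(\det[h])'}{\det[h]}
=\sum_{i=1}^n\tr\bigl([\partial_ih/h]\,[x_i]'\bigr).
\]
\end{lemma}

\begin{proof}
Both sides turn quotients into differences, so we may assume that $h$ is a
polynomial. By Jacobi's formula for the derivative of a determinant, the left
side is $\tr([1/h][h]')$. Expand $[h]'$ by the product rule. Each occurrence of
$x_i$ in a term $u\,x_i\,v$ of $h$ contributes $[u][x_i]'[v]$, and since the
trace is cyclic,
\[
\tr\bigl([1/h][u][x_i]'[v]\bigr)=\tr\bigl([uv/h][x_i]'\bigr).
\]
For each $i$, the products $uv$ add up to $\partial_ih$.
\end{proof}

\begin{proposition}\label{prop:identity}
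For every nonzero $h\in K$ there is a real polynomial $P$ in $2n+1$ variables
such that
\begin{equation}\label{eq:identity}
\frac1h=P\Bigl(\bx,\,h,\,\frac{\nabla h}{h}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $R\subset K$ be the $\R$-algebra generated by $h$, the $x_i$, and the
$\partial_ih/h$. We must show that $1/h\in R$. Choose $y_1,\dots,y_m\in R$ as in
(i), and put $E=\R(y_1,\dots,y_m)$. The $E$-span of $R$ in $K$ is a
finite-dimensional $E$-algebra without zero divisors, hence a field. It contains
the $x_i$, so it is $K$. Thus multiplication by $h$ is an invertible map of the
finite-dimensional $E$-space $K$. Let $T^d+a_1T^{d-1}+\dots+a_d\in E[T]$ be its
characteristic polynomial. Then $a_d\ne0$, and by the Cayley--Hamilton theorem,
\[
1/h=-(h^{d-1}+a_1h^{d-2}+\dots+a_{d-1})/a_d.
\]
It suffices to show that every $a_l$ lies in $\R[y_1,\dots,y_m]$ and that $a_d$
is constant.

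Single out one variable $t=y_j$, and let $F=\R(y_i:i\ne j)$, so that $E=F(t)$.
The $F$-span of $R$ is a finitely generated torsion-free $F[t]$-module. By (ii)
it has a basis, which is also a basis of $K$ over $F(t)$. For $r\in K$, let $[r]$
be the matrix of multiplication by $r$ in this basis. If $r\in R$, then
multiplication by $r$ preserves the module, so $[r]$ has entries in $F[t]$.
In particular every $a_l$ lies in $F[t]$. Moreover $a_d=\pm\det[h]$, so
Lemma~\ref{lem:trace} gives
\[
a_d'/a_d=\sum_{i=1}^n\tr\bigl([\partial_ih/h]\,[x_i]'\bigr)\in F[t].
\]
Comparing degrees shows that $a_d'=0$.

Thus, for every $j$, the denominator of $a_l$ in lowest terms does not involve
$y_j$, and $\partial a_d/\partial y_j=0$. So the $a_l$ are polynomials and $a_d$
is constant.
\end{proof}

\subsection{A {\L}ojasiewicz inequality near a level}\label{sec:inequality}

When $h$ is small, the left side of \eqref{eq:identity} is large. On a bounded
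set, the only argument of $P$ that can account for this is $\nabla h/h$.

\begin{theorem}\label{thm:level}
Let $f$ be a rational function on $\R^n$, let $L\in\R$, and let $B\subset\R^n$ be
bounded. There are $c,\eta>0$ and $\theta\in(0,1/2]$ such that every $\bx\in B$
in the domain of $f$ with $|f(\bx)-L|<\eta$ satisfies
\begin{equation}\label{eq:level}
|f(\bx)-L|^{1-\theta}\le c\|\nabla f(\bx)\|.
\end{equation}
\end{theorem}

\begin{proof}
Put $h=f-L$. There is nothing to prove where $h$ vanishes, so assume $h\ne0$ in
$K$. Identity \eqref{eq:identity} then holds at every point where $h$ is defined
and nonzero. Let $N\ge2$ bound the degree of $P$ in its last $n$ variables.
Estimating each term of $P$, we find $c\ge1$ such that
\[
\frac1{|h|}\le c^N\max\Bigl\{1,\frac{\|\nabla f\|}{|h|}\Bigr\}^N
\]
at all points of $B$ where $0<|h|\le1$. If $0<|h|<\eta:=c^{-N}$, the maximum
cannot be $1$, so $|h|^{N-1}\le c^N\|\nabla f\|^N$. This is \eqref{eq:level} with
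$\theta=1/N$.
\end{proof}

\subsection{The convergence theorems}\label{sec:main}

The next statement contains Theorems 15 and 16 of \cite{McC}. It omits (A4), and
it weakens boundedness of $f$ to a lower bound along the sequence.

\begin{theorem}\label{thm:main}
Let $f$ be a rational function on $\R^n$. Let $\{\bx_k\}$ be a sequence in its
domain that satisfies \eqref{A1} and \eqref{A2} for all large $k$, with
$\inf_kf(\bx_k)>-\infty$. Let $\bx^*\in\R^n$ be a cluster point, which need not
belong to the domain. Then \eqref{L} holds for some $\theta\in(0,1/2]$, and
$\bx_k\to\bx^*$.

If \eqref{A3} also holds, then $\nabla f(\bx_k)\to\mathbf 0$, and the rate
\eqref{eq:rates} is valid for every $\theta\in(0,1/2]$ for which \eqref{L} holds.
\end{theorem}

\begin{proof}
By \eqref{A1} and the lower bound, $f(\bx_k)$ has a finite limit $L$. Apply
Theorem~\ref{thm:level} to the unit ball about $\bx^*$. Since
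$|f(\bx_k)-L|<\eta$ for all large $k$, condition \eqref{L} holds with $\delta=1$.
Theorems \ref{thm:descent} and \ref{thm:rates} give the rest.
\end{proof}

The verification of \eqref{L} used only the convergence of $f(\bx_k)$, so it also
proves the inequality for sequences in \cite[Theorem 13]{McC}.

\section{Examples and implications}\label{sec:examples}

\subsection{Example: two critical levels at one singularity}

The function $f(x,y)=(y^2-x^2)/(x^2+y^2)$ is used in \cite{McC} to show that
\eqref{eq:level} can fail on every punctured neighborhood of a singularity. Both
punctured axes consist of critical points, with values $-1$ and $1$. For $L=-1$
we have $h=2y^2/(x^2+y^2)$, and \eqref{eq:identity} can be taken to be
\[
\frac1h=\frac12+\frac{x^2+y^2}{8}\,\Bigl\|\frac{\nabla h}{h}\Bigr\|^2.
\]
Hence $h^{1/2}\le\frac12\|\nabla f\|$ wherever $h<1$ in the punctured unit disk.
The restriction on the value excludes the $y$-axis, where $h=2$.

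\subsection{The inequality on cones}

Theorem~\ref{thm:level} also yields \cite[Theorem 10]{McC}. Let $f=p/q$ be
bounded, fix $\ba\in\R^n$, and write $q(\ba+t\by)=t^m\tilde q(\by,t)$ with
$\tilde q$ a polynomial and $m$ maximal. The directions admitted in \cite{McC}
are those $\bd\ne\mathbf 0$ with $\tilde q(\bd,0)\ne0$.

\begin{corollary}
For such a direction, $L=\lim_{t\to0}f(\ba+t\bd)$ exists, and for small
$\varepsilon>0$ an inequality \eqref{eq:level} holds throughout the open double
cone
\[
\{\ba+t\by:\ \|\by-\bd\|<\varepsilon,\ 0<|t|<\varepsilon\}.
\]
\end{corollary}

\begin{proof}
A bound $|p|\le C|q|$ holds on the dense set $\{q\ne0\}$, hence everywhere.
Therefore $p(\ba+t\by)=t^m\tilde p(\by,t)$ for a polynomial $\tilde p$. Near
$(\bd,0)$, the quotient $\tilde p/\tilde q$ is continuous and equals
$f(\ba+t\by)$ for $t\ne0$. So $L$ exists. Apply Theorem~\ref{thm:level} to the
ball of radius $\|\bd\|+1$ about $\ba$. For small $\varepsilon$, the cone lies in
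this ball and $|f-L|<\eta$ on it.
\end{proof}

\subsection{Convergence in direction and tensor approximation}

The passage to unit vectors below is taken from \cite[Section 3.2]{McC}. Without
(A4), it leaves no further hypothesis to check.

\begin{corollary}\label{cor:direction}
Let $f$ be a bounded quotient of two homogeneous polynomials of equal degree. If
nonzero points $\bx_k$ of its domain satisfy \eqref{A1} and \eqref{A2}, then
$\bu_k=\bx_k/\|\bx_k\|$ converges.
\end{corollary}

\begin{proof}
We have $f(\bu_k)=f(\bx_k)$ and $\nabla f(\bu_k)=\|\bx_k\|\nabla f(\bx_k)$. The
vector
\[
\|\bx_k\|(\bu_{k+1}-\bu_k)
=\bx_{k+1}-\bx_k+(\|\bx_k\|-\|\bx_{k+1}\|)\,\bu_{k+1}
\]
has norm at most $2\|\bx_{k+1}-\bx_k\|$. So $\{\bu_k\}$ satisfies \eqref{A1} with
constant $\sigma/2$, as well as \eqref{A2}. It has a cluster point on the unit
sphere, and Theorem~\ref{thm:main} applies.
\end{proof}

Let $\tau(\bx)$ be a sum of $r$ separable tensors whose factors are listed in
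$\bx$, and let $\mathcal T$ be a target tensor. Where $\tau(\bx)\ne0$, the
squared error after optimal scaling is
\[
\min_{\alpha\in\R}\|\alpha\tau(\bx)-\mathcal T\|^2
=\|\mathcal T\|^2-\frac{\langle\tau(\bx),\mathcal T\rangle^2}{\|\tau(\bx)\|^2}.
\]
Corollary~\ref{cor:direction} applies to this objective. Along any sequence that
satisfies \eqref{A1} and \eqref{A2} for it, the normalized parameters converge,
whether or not $\mathcal T$ has a best approximation of rank $r$.

\section{Concluding remarks}

Convergence of descent sequences for a rational objective follows from the single
identity \eqref{eq:identity}. Because the identity holds in the field of rational
functions, it makes no distinction between regular and singular points, and no
local analysis of a singularity is required. In particular, it gives an
elementary proof of Theorem~\ref{thm:classical} for polynomials.

The method depends on finite generation of the algebra $R$, and we do not claim it
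for general analytic functions. Nor have we bounded the degree of $P$. Such a
bound would make the exponent $\theta$ explicit, as D'Acunto and Kurdyka
\cite{DK} have done for polynomials by other means.

\appendix
\section{Proof of Noether normalization}\label{app:noether}

The argument is Nagata's; see \cite[Chapter VIII]{Lang}. Let $z_1,\dots,z_s$
generate the algebra $R$, and use induction on $s$. If the generators are
algebraically independent, there is nothing to prove. Otherwise
$Q(z_1,\dots,z_s)=0$ for a nonconstant real polynomial $Q$. Choose an integer
$b>\deg Q$, and put $w_i=z_i-z_s^{b^i}$ for $1\le i<s$. Substituting
$z_i=w_i+z_s^{b^i}$ turns a monomial $z_1^{\alpha_1}\cdots z_s^{\alpha_s}$ of $Q$
into a monic polynomial in $z_s$ of degree
$\alpha_s+\alpha_1b+\dots+\alpha_{s-1}b^{s-1}$. These degrees are distinct, by
uniqueness of expansions in base $b$. After division by a nonzero real number,
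the relation $Q=0$ is therefore a monic equation for $z_s$ over
$S=\R[w_1,\dots,w_{s-1}]$. Hence $R=S[z_s]$ is a finitely generated $S$-module,
and the induction hypothesis applied to $S$ completes the proof. \qed

\end{document}
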